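# Epidemic Population Games With General Nash Stationary Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an epidemic population game, a planner uses rewards to lead a population to the least endemic prevalence that a budget allows. The known convergence theorem with disease deaths requires a revision protocol that is both Nash stationary and δ-passive, and a moderate death rate. We construct a payoff mechanism that reaches the same limit for every bounded, Lipschitz, Nash stationary protocol and every death rate, provided that each strategy is initially in use. The mechanism does not depend on the protocol. It observes only the population state, from which it is also initialized. The proviso is unnecessary for δ-passive or positively correlated protocols. With four or more strategies, no mechanism can dispense with it in general. We also prove anytime bounds that are uniform over protocols. In particular, from an endemic equilibrium below the target, a sufficiently cautious tuning reaches the target prevalence with no overshoot.**

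## 1. INTRODUCTION

Epidemic population games [1], [2] describe agents whose choices among $n\ge 2$ strategies set the transmission rate of a susceptible-infectious-recovered-susceptible (SIRS) model. The agents revise their choices in response to the payoff vector

$$p(t)=r(t)-c, \tag{1}$$

where $c$ lists the strategies' costs and $r(t)$ the rewards offered by a planner. The planner does not know how the agents revise, and wants to reach the smallest endemic prevalence that can be sustained with a budget $c^*$. This article asks how little needs to be assumed about the agents for that to be possible.

### *1.1 Brief Overview of [2]*

Certório, Martins and La [2] extended the design of [1] to a disease death rate $\delta>0$. Their Theorem 1 gives a payoff mechanism under which the epidemic and the population state converge globally to the optimum, while the planner's expenditure converges to $c^*$.

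Two assumptions are made there on the revision protocol. *Nash stationarity* says that the population is at rest exactly when it plays a best response. The second assumption, *δ-passivity* [4], constrains how the population moves, and it supplies one term of the Lyapunov function.

The setting of [2] has further restrictions. In the notation of §3, it requires $\delta<\min\{\omega,\gamma\}$ and $\sigma<\beta_1$, a convexity condition on the costs, and a budget outside a finite exceptional set.

### *1.2 Contributions and Comparison to [2]*

**(1)** Theorem 1(a) proves convergence to the optimum under Nash stationarity alone, from every population state in which all strategies are used. The population may even move against its payoffs on an open set of states (Example 1).

**(2)** Theorem 1(b) shows that the same mechanism works from every population state if the protocol is also δ-passive or positively correlated, or if $n=2$. This includes every protocol, and every initial state of the epidemic and population, treated in [2]. Neither part needs the further restrictions listed in §1.1.

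**(3)** The condition on the initial state in (1) cannot be dropped. For $n\ge4$, Proposition 1 gives a Nash stationary protocol and initial states from which no reward signal leads to the optimum. For $n=3$, a finite start-up phase removes the condition.

**(4)** Theorem 2 bounds expenditure and infections at all times. From an endemic equilibrium below the target prevalence $I^*$, a suitable tuning gives $I(t)<I^*$ for all $t$, which is the best possible constant bound. In the example of [2], the bound obtained there exceeds $1.16\,I^*$ for every tuning.

These results concern a new mechanism, which has costs of its own. It needs exact, continuous observation of the population state, and its internal state must be initialized compatibly with that state. Its rewards are nonnegative and bounded, but we do not bound how fast they vary. As in [2], no convergence rate is claimed.

### *1.3 Related Literature*

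The passivity-based design has been extended to general coupled systems in [6]. It has also been extended, without disease deaths, to perturbed best response protocols in [5]. Those protocols are not Nash stationary and are not treated here.

Counterclockwise dissipativity [7], [8] gives convergence and Lyapunov stability for Nash stationary protocols that are positively correlated. For that class, a concave potential game already steers the population to a prescribed state [3]. All these results restrict the direction in which the population moves. We know of no earlier steering result that assumes only where it rests.

Several of our tools are borrowed. The degree computation in Lemma 1 adapts the idea of Demichelis and Germano [9] that the index of a Nash equilibrium does not depend on the dynamics. Confining an error to a shrinking ball by passing a singular gain through a probing function comes from funnel control [10], and funnels that adapt to limited inputs appear in [11]. Searching along a dense curve goes back to Mårtensson [12]. Placing the error in the phase of a bounded oscillation is a device of extremum seeking [13]. Our addition is Lemma 3, which shows that the phase grows at most linearly unless the ball shrinks to the target.

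For a constant transmission rate, global stability of the SIRS model with disease deaths is classical [14], and Lyapunov functions for varying populations are studied in [16]. The function used below is a variant of those in [2], [15].

## 2. EVOLUTIONARY DYNAMICS MODEL (EDM)

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and

$$\mathbb X:=\{x\in[0,1]^n\mid \mathbf 1'x=1\},\qquad \mathbb X^\circ:=\{x\in\mathbb X\mid \min_i x_i>0\},\qquad \mathbb T:=\{y\in\mathbb R^n\mid\mathbf 1'y=0\}.$$

The entry $x_i(t)$ of the population state $x(t)\in\mathbb X$ is the share of agents using strategy $i$. As in [2], a *protocol* is a bounded Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}^{n\times n}$ of switching rates. It determines the dynamics

$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i(x,p):=\sum_{j\ne i}\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big). \tag{EDM}$$

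The field $\mathcal V$ is bounded and Lipschitz, and takes values in $\mathbb T$. It satisfies $\mathcal V_i\ge -Lx_i$ for a constant $L$. Hence $\mathbb X$ is forward invariant, and a strategy that is in use remains in use.

### *2.1 Nash Stationarity and Two Optional Conditions*

Let $\mathscr M(p):=\arg\max_{x\in\mathbb X}p'x$. A protocol is *Nash stationary* if

$$\mathcal V(x,p)=0\iff x\in\mathscr M(p),\qquad x\in\mathbb X,\ p\in\mathbb R^n. \tag{NS}$$

Smith's protocol $\mathcal T^0_{ij}:=\frac1{n-1}\min\{[p_j-p_i]_+,1\}$ is a standard example [3]. We denote its field by $\mathcal V^0$.

The next two conditions will be needed only when some strategy is unused. A protocol is *positively correlated* if

$$\mathcal V(x,p)\neq0\implies p'\mathcal V(x,p)>0. \tag{PC}$$

We call it *δ-passive* if some differentiable $\mathcal S(x,p)\ge0$, with the same zeros as $\mathcal V$, satisfies

$$\partial_x\mathcal S(x,p)\,\mathcal V(x,p)+\partial_p\mathcal S(x,p)\,u\le u'\mathcal V(x,p)\quad\text{for all }x\in\mathbb X,\ p,u\in\mathbb R^n. \tag{DP}$$

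Assumption 2 of [2] implies (DP).

### *2.2 Responsiveness to Small Payoff Differences*

**Definition 1.** A protocol is *responsive at* $x\in\mathbb X$ if, for all $z\in\mathbb X\setminus\{x\}$, $a\in\mathbb R$ and $\epsilon>0$, there is $p$ such that

$$\|p-a\mathbf 1\|<\epsilon\quad\text{and}\quad(z-x)'\mathcal V(x,p)>0 .$$

**Lemma 1.** *Suppose that (NS) holds.*

*(a) The protocol is responsive at every point of $\mathbb X^\circ$.*

*(b) If (PC) or (DP) also holds, or if $n=2$, it is responsive at every point of $\mathbb X$.*

**Proof:** (a) We use the homotopy, excision and solution properties of the Brouwer degree [17] in the space $\mathbb T$. Fix $x\in\mathbb X^\circ$, $a$ and $\epsilon$. The set $\Omega:=\mathbb X^\circ-x$ is a bounded open neighborhood of $0$ in $\mathbb T$. On its closure define

$$f(y):=\mathcal V(x+y,\,a\mathbf 1-y).$$

If $f(y)=0$, then (NS) gives $(a\mathbf 1-y)'(x+y)\ge(a\mathbf 1-y)'x$, that is, $-\|y\|^2\ge0$. Thus $f$ can vanish only at $0$.

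For $y\in\partial\Omega$ there is $i$ with $x_i+y_i=0$, so $f_i(y)\ge0$ and $-y_i>0$. It follows that $(1-t)f(y)-ty\neq0$ on $\partial\Omega$ for all $t\in[0,1]$. Therefore

$$\deg(f,\Omega,0)=\deg(-\mathrm{id},\Omega,0)=(-1)^{n-1}.$$

Let $\Omega_0$ be an open ball about $0$, of radius less than $\epsilon$, whose closure lies in $\Omega$. By excision, $f$ has the same degree on $\Omega_0$.

A point of $\mathbb X^\circ$ is a best response only to multiples of $\mathbf 1$. Hence $\mathcal V(x+ty,a\mathbf 1-y)\ne0$ for $y\in\partial\Omega_0$ and $t\in[0,1]$. So the map $y\mapsto\mathcal V(x,a\mathbf 1-y)$ also has nonzero degree on $\Omega_0$. The image of $\Omega_0$ under this map then contains a neighborhood of $0$ in $\mathbb T$, and in particular a positive multiple of $z-x$.

(b) Let $z\ne x$ and $p_t:=a\mathbf 1+t(z-x)$, with $t>0$ so small that $t\|z-x\|<\epsilon$. Since $p_t'z>p_t'x$, (NS) gives $\mathcal V(x,p_t)\ne0$.

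Under (PC), $t(z-x)'\mathcal V(x,p_t)=p_t'\mathcal V(x,p_t)>0$.

Under (DP), the inequality is affine in $u$ and holds for all $u$, which forces $\partial_p\mathcal S=\mathcal V'$. Moreover, $\mathcal S(x,p_0)=0<\mathcal S(x,p_t)$. The mean value theorem gives $\tau\in(0,t)$ with $(z-x)'\mathcal V(x,p_\tau)>0$.

If $n=2$, only the two vertices are not covered by (a). At a vertex, the nonzero vector $\mathcal V(x,p_t)$ points into $\mathbb X$, so it is a positive multiple of $z-x$. $\square$

Part (a) does not say which payoff produces a given direction, and the natural guess can be wrong.

**Example 1.** Let $n=3$. Obtain $\mathcal V(x,p)$ by rotating $\mathcal V^0(x,p)$ in the plane $\mathbb T$ through an angle that is Lipschitz in $x$. Let the angle be $0$ near the boundary of $\mathbb X$ and $\pi$ on a nonempty open set.

This field comes from the protocol $\mathcal T^0_{ij}+\mathcal V_j-\mathcal V^0_j+Kx_j$, which is nonnegative for large $K$. Rotation preserves zeros, so (NS) holds. On the open set, however, $p'\mathcal V(x,p)<0$ whenever $p$ is not a multiple of $\mathbf 1$. Hence (PC) fails, and the proof of Lemma 1(b) shows that (DP) fails too.

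## 3. EPG WITH AN ARBITRARY DISEASE DEATH RATE

The transmission rate is $\mathcal B(t):=\beta'x(t)$. We assume $0<\beta_1<\dots<\beta_n$ and $c_1>\dots>c_n$, and set $\tilde c:=c-c_n\mathbf 1$.

### *3.1 The Normalized SIRS Model*

The infectious, recovered and susceptible fractions $I$, $R$ and $S=1-I-R$ follow the model of [2]:

$$\dot I=(\mathcal BS+\delta I-\sigma)I,\qquad \dot R=\gamma I-\omega R+\delta RI. \tag{2}$$

Here $\sigma=\theta+\gamma+\delta$ and $\omega=\theta+\psi$. The nonnegative constants $\theta$, $\gamma$, $\delta$ and $\psi$ are the rates of birth, recovery, disease death and loss of immunity. Throughout, we assume only that $\gamma>0$ and $\omega>0$. The set

$$\mathbb D:=\{(I,R)\mid I>0,\ R\ge0,\ I+R\le1\}$$

is forward invariant.

For a constant rate $\mathcal B=b>\sigma$, the system (2) has a unique equilibrium $(\hat I_b,\hat R_b)$ in $\mathbb D$. It is smooth in $b$ and satisfies

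$$\omega-\delta\hat I_b>0,\qquad\partial_b\hat I_b>0. \tag{3}$$

These facts are verified in Appendix A. For $b\le\sigma$ we set $(\hat I_b,\hat R_b):=(0,0)$.

### *3.2 Defining $\beta^*$ and $x^*$*

Given any budget $c^*\in[0,\tilde c_1]$, choose

$$x^*\in\arg\min\{\beta'x\mid \tilde c'x\le c^*,\ x\in\mathbb X\},\qquad\beta^*:=\beta'x^*,\qquad(I^*,R^*):=(\hat I_{\beta^*},\hat R_{\beta^*}).$$

The minimizer need not be unique. It satisfies $\tilde c'x^*=c^*$, since otherwise moving a little mass to strategy 1 would lower $\beta'x$ within the budget. By (3), $I^*$ is the least equilibrium prevalence among population states that meet the budget.

### *3.3 Stability of (2) When $\mathcal B(t)$ Approaches $\beta^*$*

For $b>\sigma$, put $\tilde I:=I-\hat I_b$, $\tilde R:=R-\hat R_b$ and $E:=(\tilde I^2+\tilde R^2)^{1/2}$. Define

$$W(I,R,b):=\int_{\hat I_b}^{I}\frac{\xi-\hat I_b}{\xi}\,d\xi+b\int_{\hat R_b}^{R}\frac{\xi-\hat R_b}{\gamma+\delta\xi}\,d\xi. \tag{4}$$

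Since $\xi\le1$ and $b>\gamma+\delta$, we have $W\ge E^2/2$ on $\mathbb D$. Subtracting the equilibrium equations from (2) gives

$$\dot I=\big(-(b-\delta)\tilde I-b\tilde R+(\mathcal B-b)S\big)I,\qquad \dot R=(\gamma+\delta R)\tilde I-(\omega-\delta\hat I_b)\tilde R .$$

When $W$ is differentiated, the terms in $\tilde I\tilde R$ cancel:

$$\begin{aligned}\partial_IW\,\dot I+\partial_RW\,\dot R&=-(b-\delta)\tilde I^2-\frac{b(\omega-\delta\hat I_b)}{\gamma+\delta R}\tilde R^2+(\mathcal B-b)S\tilde I\\&\le-k_bE^2+|\mathcal B-b|\,E,\end{aligned} \tag{5}$$

where $k_b:=\min\{b-\delta,\ \omega-\delta\hat I_b\}>0$. The corresponding derivative in [2] contains $\omega-\delta I$ in place of $\omega-\delta\hat I_b$, which leads to the restriction $\delta<\omega$ there.

**Lemma 2.** *Let $\mathcal B(\cdot)$ be continuous and $(I,R)(0)\in\mathbb D$.*

*(a) If $\mathcal B(t)\to\beta^*$, then $(I,R)(t)\to(I^*,R^*)$.*

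*(b) For each $\epsilon>0$ there is $\eta>0$ with the following property. If $(I,R)(0)$ is within $\eta$ of $(I^*,R^*)$ and $\sup_t|\mathcal B(t)-\beta^*|\le\eta$, then $(I,R)(t)$ stays within $\epsilon$ of $(I^*,R^*)$.*

**Proof:** Suppose first that $\beta^*>\sigma$, and take $b=\beta^*$. Given $\alpha>0$, continuity of $W$ gives $E_\alpha>0$ such that $W\ge\alpha$ implies $E\ge E_\alpha$. While $|\mathcal B-\beta^*|\le k_bE_\alpha/2$, (5) shows that $\dot W\le-k_bE_\alpha^2/2$ whenever $W\ge\alpha$. Under that bound on $\mathcal B$, the set $\{W\le\alpha\}$ is therefore invariant and is reached in finite time. As $\alpha$ is arbitrary and $E^2\le2W$, both claims follow.

Suppose next that $\beta^*\le\sigma$. Using $S\le1-I$ and $R\le 1$, we get

$$\dot I\le\big(|\mathcal B-\beta^*|-(\sigma-\delta)I\big)I,\qquad\dot R\le(\gamma+\delta)I-\omega R .$$

Since $\sigma-\delta>0$ and $\omega>0$, both claims follow by scalar comparison, first for $I$ and then for $R$. $\square$

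### *3.4 The Payoff Mechanism and the EPG*

Fix positive numbers $\lambda_1,\dots,\lambda_n$ that are linearly independent over $\mathbb Q$, such as the square roots of the first $n$ primes. Define

$$U(\varphi):=\big(\sin^2(\lambda_1\varphi),\dots,\sin^2(\lambda_n\varphi)\big)\in[0,1]^n .$$

The mechanism's state is the center $z\in\mathbb X$ and the radius $q>0$ of a ball that contains $x$. With design parameters $\kappa,\mu>0$, the mechanism is

$$m:=1-\frac{\|x-z\|^2}{q^2}, \tag{6a}$$

$$\dot z=-\kappa m\,(z-x^*),\qquad\dot q=-\kappa m\,q, \tag{6b}$$

$$r=\tilde c+\mu q\,U(1/m). \tag{6c}$$

As $x$ nears the edge of the ball, the margin $m$ becomes small. The ball then slows down, while the *phase* $\varphi:=1/m$ grows and makes the rewards scan a small cube.

**Definition 2.** The *epidemic population game* (EPG) is the system formed by (1), (2), (6) and (EDM). Its state $Y:=(I,R,x,z,q)$ lies in

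$$\mathbb Y:=\{Y\in\mathbb D\times\mathbb X\times\mathbb X\times(0,\infty)\mid\|x-z\|<q\}.$$

We also set $\mathbb Y^\circ:=\{Y\in\mathbb Y\mid q<\min_iz_i\}$.

**Remark 1.** The planner chooses $z(0)$ and $q(0)$. Taking $z(0)=x(0)$ and any $q(0)>0$ gives $Y(0)\in\mathbb Y$. So does the fixed choice $(z(0),q(0))=(x^*,2)$, whatever $x(0)$ is. If $x(0)\in\mathbb X^\circ$, then taking $z(0)=x(0)$ and $0<q(0)<\min_ix_i(0)$ gives $Y(0)\in\mathbb Y^\circ$.

The vector field is locally Lipschitz on $\mathbb Y$, so each $Y(0)\in\mathbb Y$ determines a unique maximal solution, defined on some interval $[0,T)$. Put

$$q_0:=q(0),\qquad s(t):=q(t)/q_0,\qquad d:=(z(0)-x^*)/q_0 .$$

By (6b),

$$s(t)=\exp\Big(-\kappa\int_0^tm\Big)\in[e^{-\kappa t},1],\qquad z(t)=x^*+s(t)\big(z(0)-x^*\big)=x^*+q(t)\,d. \tag{7}$$

Also $I(t)\ge I(0)e^{-\sigma t}$. Hence $T$ can be finite only if $\inf_{[0,T)}m=0$.

## 4. CONVERGENCE TO THE OPTIMAL EQUILIBRIUM

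### *4.1 Bounding the Growth of the Phase*

Kronecker's theorem [18] states that, for rationally independent $\lambda_i$, every forward orbit $\{\vartheta+\varphi\lambda\mid\varphi\ge0\}$ is dense in the torus $(\mathbb R/\pi\mathbb Z)^n$. It has the following consequence.

**(K)** *For each nonempty open $O\subset(0,1)^n$ there is $D>0$ such that every closed interval of length $D$ contains a $\varphi$ with $U(\varphi)\in O$.*

To see this, let $O'$ be the preimage of $O$ in the torus under the entrywise map $\sin^2$. The open sets $O'-\varphi\lambda$, $\varphi\ge0$, cover the torus. Take a finite subcover and let $D$ exceed every $\varphi$ used in it.

**Lemma 3.** *Consider a maximal solution of the EPG with $\underline q:=\inf_{[0,T)}q>0$. Suppose that the protocol is responsive at each $x\in\mathbb X$ such that $\|x-x^*-\rho d\|\le\rho$ for some $\rho\in[\underline q,q_0]$. Then there is $C$ such that*

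$$\varphi(t)\le C(1+t),\qquad 0\le t<T .$$

**Proof:** *Step 1: the derivative of the margin.* Differentiating (6a), and using $\dot z=-\kappa mq\,d$ and $\|x-z\|<q$, gives

$$\begin{aligned}\dot m&=\frac{2}{q^2}(z-x)'\mathcal V(x,p)-2\kappa m\frac{(x-z)'d}{q}-2\kappa m\frac{\|x-z\|^2}{q^2}\\&\ge\frac{2}{q^2}\,\Gamma\big(x,q,U(\varphi)\big)-\frac{2\kappa(1+\|d\|)}{\varphi}.\end{aligned} \tag{8}$$

Here

$$\Gamma(x,\rho,u):=(x^*+\rho d-x)'\,\mathcal V(x,\,-c_n\mathbf 1+\mu\rho u),$$

which is a continuous function.

*Step 2: a finite cover.* Let $\Sigma:=\mathbb X\times[\underline q,q_0]$, and consider the compact set

$$Z:=\{(x,\rho)\in\Sigma\mid\rho/2\le\|x-x^*-\rho d\|\le\rho\}.$$

Whenever $\varphi(t)\ge4/3$, the pair $(x,q)(t)$ lies in $Z$. If $Z$ is empty, there is thus nothing to prove.

Let $(x,\rho)\in Z$. The point $x^*+\rho d$ belongs to $\mathbb X\setminus\{x\}$. The payoffs $-c_n\mathbf 1+\mu\rho u$, for $u\in(0,1)^n$, form a neighborhood of $(\mu\rho/2-c_n)\mathbf 1$. Responsiveness therefore gives $u\in(0,1)^n$ with $\Gamma(x,\rho,u)>0$.

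By continuity and compactness, there are relatively open sets $N_1,\dots,N_k\subset\Sigma$ that cover $Z$, nonempty open sets $O_1,\dots,O_k\subset(0,1)^n$, and $\eta>0$, such that

$$\Gamma>\eta\quad\text{on }N_j\times O_j,\qquad1\le j\le k. \tag{9}$$

Choose $D$ so that (K) holds for all the sets $O_j$.

The cover has a Lebesgue number $\ell>0$, meaning that each ball in $\Sigma$ with center in $Z$ and radius $\ell$ lies in some $N_j$. The speed of $(x,q)$ is bounded, because $\mathcal V$ is bounded and $|\dot q|\le\kappa q_0$. Hence there is $\tau>0$ with the following property: if $(x,q)(t)\in Z$, then $(x,q)$ stays in a single $N_j$ throughout $[t,t+\tau]\cap[0,T)$.

*Step 3: the phase gains a bounded amount in time $\tau$.* Let

$$\Phi:=\max\{4/3,\ \kappa(1+\|d\|)q_0^2/\eta\}.$$

We claim that

$$\varphi(t_2)\le\max\{\varphi(t_1),\Phi\}+D+1\quad\text{whenever }0\le t_1\le t_2\le t_1+\tau,\ t_2<T. \tag{10}$$

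Write $A:=\max\{\varphi(t_1),\Phi\}$ and suppose that $\varphi(t_2)>A+D+1$. By continuity, $\varphi(t_3)=A$ for some $t_3\in[t_1,t_2)$. Then $(x,q)(t_3)\in Z$, so $(x,q)$ stays in one set $N_j$ on $[t_3,t_2]$.

By (K), there is $\bar\varphi\in[A+1,A+D+1]$ with $U(\bar\varphi)\in O_j$. Let $t_4\in(t_3,t_2)$ be the first time after $t_3$ at which $\varphi=\bar\varphi$. Then $\dot\varphi(t_4)\ge0$, that is, $\dot m(t_4)\le0$. On the other hand, (8) and (9) give

$$\dot m(t_4)>\frac{2\eta}{q_0^2}-\frac{2\kappa(1+\|d\|)}{\Phi}\ge0 .$$

This contradiction proves (10). Applying (10) on consecutive intervals of length $\tau$ yields

$$\varphi(t)\le\max\{\varphi(0),\Phi\}+(D+1)(1+t/\tau).\qquad\square$$

### *4.2 Stability Notion and Main Result*

Our target is $e^*:=(I^*,R^*,x^*,x^*,0)$. The radius is zero there, so $e^*$ lies in the closure of $\mathbb Y$ but not in $\mathbb Y$.

**Definition 3.** The point $e^*$ is *globally asymptotically stable* (GAS) *on* $\mathbb A\subset\mathbb Y$ if both of the following hold.

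**(i)** Each solution that starts in $\mathbb A$ exists for all $t\ge0$, stays in $\mathbb A$ and converges to $e^*$.

**(ii)** For each $\epsilon>0$ there is $\eta>0$ such that solutions that start in $\mathbb A$ within $\eta$ of $e^*$ stay within $\epsilon$ of $e^*$.

**Theorem 1.** *Let $\delta\ge0$, $c^*\in[0,\tilde c_1]$ and $\kappa,\mu>0$ be arbitrary, and suppose that the protocol satisfies (NS).*

*(a) The point $e^*$ is GAS on $\mathbb Y^\circ$.*

*(b) If (PC) or (DP) also holds, or if $n=2$, then $e^*$ is GAS on $\mathbb Y$.*

*Along each of these solutions, $\tilde c_i\le r_i(t)\le\tilde c_i+\mu q(0)$ for all $i$ and $t$, and*

$$\lim_{t\to\infty}(I,R,x,\mathcal B)(t)=(I^*,R^*,x^*,\beta^*),\qquad\lim_{t\to\infty}r(t)'x(t)=c^*.$$

**Proof:** *Responsiveness.* We first check the responsiveness hypothesis of Lemma 3. In case (b), it holds by Lemma 1(b).

In case (a), let $\rho\in(0,q_0]$. For every $i$,

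$$x_i^*+\rho d_i-\rho=\Big(1-\frac{\rho}{q_0}\Big)x_i^*+\frac{\rho}{q_0}\big(z_i(0)-q_0\big)>0. \tag{11}$$

So each $x\in\mathbb X$ with $\|x-x^*-\rho d\|\le\rho$ belongs to $\mathbb X^\circ$, and Lemma 1(a) applies. Taking $\rho=q(t)$ in (11) also shows that the solution stays in $\mathbb Y^\circ$.

*Existence for all time.* Suppose that $T<\infty$. By (7), $\underline q\ge q_0e^{-\kappa T}>0$. Lemma 3 then gives $m\ge1/(C(1+T))$ on $[0,T)$. This is impossible when $T$ is finite, so $T=\infty$.

*Convergence.* The radius $q$ is decreasing. Suppose that its limit is positive. Lemma 3 then gives

$$\int_0^\infty m\,dt\ge\int_0^\infty\frac{dt}{C(1+t)}=\infty ,$$

so (7) gives $q\to0$, a contradiction. Hence $q\to0$.

By (7), $z\to x^*$. Since $\|x-z\|<q$, we get $x\to x^*$ and $\mathcal B\to\beta^*$. Lemma 2(a) gives $(I,R)\to(I^*,R^*)$. Equation (6c) gives the bounds on $r$ and shows that $r\to\tilde c$. Thus $r'x\to\tilde c'x^*=c^*$.

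*Stability.* Both $\|z-x^*\|$ and $q$ are nonincreasing, so

$$\|x(t)-x^*\|\le\|z(0)-x^*\|+q(0),\qquad t\ge0 .$$

It follows that $\sup_t|\mathcal B(t)-\beta^*|$ tends to zero as $Y(0)\to e^*$. Lemma 2(b) completes the proof. $\square$

**Remark 2.** The proof that $x\to x^*$ uses neither the optimality of $x^*$ nor the epidemic model. Under the same hypotheses, mechanism (6) therefore steers the population to any prescribed point of $\mathbb X$.

### *4.3 Initial States With Unused Strategies*

Theorem 1 leaves out one situation: $n\ge3$, the protocol is known only to satisfy (NS), and $x(0)\notin\mathbb X^\circ$. The following proposition, proved in Appendix B, shows that the outcome then depends on $n$.

**Proposition 1.**

*(a) Let $n=3$. There is a start-up policy with piecewise constant rewards that brings $x$ into $\mathbb X^\circ$ in finite time, for every protocol satisfying (NS) and every $x(0)\in\mathbb X$.*

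*(b) Let $n\ge4$ and $x^*\in\mathbb X$. There are a protocol satisfying (NS) and a nonempty compact set $\mathcal C\subset\mathbb X\setminus\mathbb X^\circ$, with $x^*\notin\mathcal C$, that is forward invariant under every measurable payoff signal.*

In case (a), the planner can switch to (6) after the start-up phase, initializing it as in Remark 1. In case (b), no mechanism achieves $x\to x^*$ from $\mathcal C$, even if it knows the protocol and has unlimited funds.

## 5. USING $W$ TO OBTAIN ANYTIME BOUNDS

Let $z(0)=x(0)$. The center $z$ then travels along the segment from $x(0)$ to $x^*$. The parameter $\kappa$ limits its speed, and $q_0$ limits its distance from $x$. The transmission rate at the center is

$$b(t):=\beta'z(t)=\beta^*+s(t)\big(\mathcal B(0)-\beta^*\big).$$

**Theorem 2.** *Consider a solution covered by Theorem 1, with $z(0)=x(0)$.*

*(a) For all $t\ge0$,*

$$r(t)'x(t)\le c^*+s(t)\big(\tilde c'x(0)-c^*+(\|\tilde c\|+\mu)q_0\big).$$

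*In particular, the budget is never exceeded if $(\|\tilde c\|+\mu)q_0\le c^*-\tilde c'x(0)$.*

*(b) Suppose that $\mathcal B(0),\beta^*>\sigma$, and let $\alpha>W(I(0),R(0),\mathcal B(0))$. There is $\epsilon_0>0$, independent of the protocol and of $\mu$, such that $\kappa,q_0\le\epsilon_0$ implies*

$$W\big(I(t),R(t),b(t)\big)<\alpha\,s(t)^2,\qquad t\ge0 .$$

*(c) Suppose that $\mathcal B(0),\beta^*>\sigma$ and $(I,R)(0)=(\hat I_{\mathcal B(0)},\hat R_{\mathcal B(0)})$. For each $\epsilon>0$ there is $\epsilon_0>0$, independent of the protocol and of $\mu$, such that $\kappa,q_0\le\epsilon_0$ implies*

$$I(t)\le\max\{I(0),I^*\}+\epsilon,\qquad t\ge0 .$$

*If moreover $\mathcal B(0)<\beta^*$, then $\epsilon_0$ can be chosen so that $I(t)<I^*$ for all $t\ge0$.*

**Proof:** (a) By (6c) and $\|x-z\|<q$, we have $r'x\le\tilde c'z+(\|\tilde c\|+\mu)q$. The claim follows from (7) and $\tilde c'x^*=c^*$.

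(b) Let $J\subset(\sigma,\infty)$ be the closed interval with endpoints $\mathcal B(0)$ and $\beta^*$. Write $|J|$ for its length and $\underline k:=\min_{b\in J}k_b>0$. Since $W\to\infty$ as $I\to0$, uniformly for $b\in J$, the set

$$\mathcal K:=\{(I,R,b)\in\mathbb D\times J\mid W\le\alpha\}$$

is compact. Differentiating (4) gives

$$\partial_bW=-\partial_b\hat I_b\int_{\hat I_b}^I\frac{d\xi}{\xi}+\int_{\hat R_b}^R\frac{\xi-\hat R_b-b\,\partial_b\hat R_b}{\gamma+\delta\xi}\,d\xi .$$

On $\mathcal K$, the denominators here and in (4) are bounded away from zero. Hence there is $M$ such that $W\le ME^2$ and $|\partial_bW|\le ME$ on $\mathcal K$.

Initially $W<\alpha s^2$. Suppose that equality occurs, and consider the first time at which it does. At that time $(I,R,b)\in\mathcal K$ and $0<s\le\sqrt{M/\alpha}\,E$. By (6),

$$|\mathcal B-b|\le\|\beta\|q_0s,\qquad|\dot b|\le\kappa|J|s,\qquad|\dot s|\le\kappa s .$$

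Combining these bounds with (5) gives

$$\begin{aligned}\frac{d}{dt}\big(W-\alpha s^2\big)&\le-\underline kE^2+\big(\|\beta\|q_0+M\kappa|J|\big)sE+2\kappa\alpha s^2\\&\le\Big(-\underline k+\sqrt{M/\alpha}\,\big(\|\beta\|q_0+M\kappa|J|\big)+2\kappa M\Big)E^2 .\end{aligned}$$

The last expression is negative when $\kappa$ and $q_0$ are small enough, and the threshold involves neither the protocol nor $\mu$. But the derivative cannot be negative at a first time of equality. This proves (b).

(c) Here $W$ is initially zero, so (b) applies with $\alpha=\epsilon^2/2$. Since $E^2\le2W$,

$$|I(t)-\hat I_{b(t)}|<\epsilon\,s(t),\qquad t\ge0. \tag{12}$$

By (3), $\hat I_{b(t)}\le\max\{I(0),I^*\}$, which gives the first claim.

If $\mathcal B(0)<\beta^*$, let $\nu:=\min_{b\in J}\partial_b\hat I_b>0$. Then $\hat I_{b(t)}\le I^*-\nu|J|s(t)$. Using (12) with $\epsilon\le\nu|J|$ gives $I(t)<I^*$. $\square$

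**Example 2.** Take the data of [2, Example 1]:

$$\gamma=0.1,\quad\delta=0.005,\quad\sigma=0.105,\quad\omega=0.011,\quad\beta=(0.15,0.19),\quad c=(0.2,0),\quad c^*=0.1 .$$

Then $\beta^*=0.17$. The population starts at $x(0)=(1,0)$, and the epidemic starts at the corresponding endemic equilibrium. Solving (13) below gives $I(0)\approx0.0295$, $I^*\approx0.0374$ and $\hat I_{0.19}\approx0.0437$.

The bound in [2] maximizes $I$ over a sublevel set of a Lyapunov function. Because $|0.19-\beta^*|=|\mathcal B(0)-\beta^*|$, that set contains the endemic equilibrium for $b=0.19$, whatever the value of the design parameter. The bound is therefore never below $\hat I_{0.19}>1.16\,I^*$.

Since $n=2$, Theorems 1(b) and 2(c) apply to every Nash stationary protocol. For small enough $\kappa$ and $q_0$, they give $I(t)\to I^*$ and $I(t)<I^*$ for all $t$. The price of a small $\kappa$ is a longer transient.

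## APPENDIX

### *A. The Endemic Equilibrium*

Equations (2) imply $\dot S=\theta(1-S)+\psi R-(\mathcal B-\delta)SI$. Reading the equations for $I$, $R$ and $S$ in this order shows that $I>0$, $R\ge0$ and $S\ge0$ are preserved. So $\mathbb D$ is forward invariant.

Let $b>\sigma$. An equilibrium in $\mathbb D$ satisfies $(\omega-\delta I)R=\gamma I>0$. Hence $\omega-\delta I>0$ and $R=\varrho(I):=\gamma I/(\omega-\delta I)$. The remaining equilibrium equation is

$$(b-\delta)I+b\,\varrho(I)=b-\sigma. \tag{13}$$

On the interval $\{I\ge0\mid\delta I<\omega\}$, the left side increases from $0$ to $\infty$ with positive derivative. So (13) has exactly one solution $\hat I_b$ there, which is positive and smooth in $b$. Set $\hat R_b:=\varrho(\hat I_b)$.

Since $\sigma>\delta$, (13) gives $\hat I_b<1$. It follows that $1-\hat I_b-\hat R_b=(\sigma-\delta\hat I_b)/b>0$, so the equilibrium lies in $\mathbb D$. Finally, differentiating (13) gives

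$$\partial_b\hat I_b=\frac{1-\hat I_b-\hat R_b}{b-\delta+b\,\partial_I\varrho(\hat I_b)}>0 .$$

### *B. Proof of Proposition 1*

(a) At each integer time at which $x\notin\mathbb X^\circ$, the planner sets $r_i=\tilde c_i+\mu$ for the unused strategies and $r_i=\tilde c_i$ for the others. These rewards are held for one time unit.

Suppose that $x$ never enters $\mathbb X^\circ$. The support of $x$ cannot shrink, so it is eventually a fixed set of one or two strategies. From the next integer time on, $p$ is constant and $x$ stays in the closed face spanned by that set. This face is a point or a segment, and it contains no best response to $p$.

By (NS) and compactness, $\|\dot x\|$ is then bounded below by a positive constant. Since $\dot x$ is continuous and parallel to the face, it cannot change direction. So $x$ must leave the face, a contradiction.

(b) *Construction.* Choose $\chi\in(0,1/27)$ with $\chi\ne x_1^*x_2^*x_3^*$, and set

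$$h(x):=1-x_1-x_2-x_3+|x_1x_2x_3-\chi|,\qquad\mathcal C:=\{x\in\mathbb X\mid h(x)=0\}.$$

Note that $h\ge x_4\ge0$. The set $\mathcal C$ is nonempty and compact, is disjoint from $\mathbb X^\circ$, and does not contain $x^*$.

Smith's field satisfies $\mathcal V^0_4\ge-x_4$ and $v(x,p):=\|\mathcal V^0(x,p)\|_1\le2$.

Let $\mathcal T^1$ have the entries $\mathcal T^1_{21}=x_1$, $\mathcal T^1_{32}=x_2$ and $\mathcal T^1_{13}=x_3$, with all others zero. Its field is

$$F(x)=\big(x_1(x_2-x_3),\ x_2(x_3-x_1),\ x_3(x_1-x_2),\ 0,\dots,0\big).$$

This field has $\|F\|_1\le1$, and it conserves both $x_1+x_2+x_3$ and $x_1x_2x_3$. It does not vanish on $\mathcal C$, where $x_1,x_2,x_3$ are positive and not all equal.

Let $\mathcal T^2_{i4}=1$ for all $i$, with all other entries zero. Its field is $e_4-x$, where $e_4$ is the fourth unit vector. Now define

$$\mathcal T:=h\,\mathcal T^0+[v-6h]_+\big(v\,\mathcal T^1+6h\,\mathcal T^2\big).$$

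This map is nonnegative, bounded and Lipschitz, so it is a protocol. Its field is

$$\mathcal V=h\,\mathcal V^0+[v-6h]_+H,\qquad H:=vF+6h(e_4-x).$$

*Nash stationarity.* Since Smith's protocol satisfies (NS), it suffices to show that $\mathcal V=0$ exactly when $v=0$. If $v=0$, then clearly $\mathcal V=0$. If $v>0$, there are three cases.

- If $h=0$, then $\mathcal V=v^2F\neq0$.
- If $6h\ge v$, then $\mathcal V=h\mathcal V^0\ne0$.
- If $0<6h<v$, suppose that $\mathcal V=0$. Then $\mathcal V^0=-aH$ for some $a>0$. As $\|H\|_1\le v+12h\le3v$, we have $a\ge1/3$. Also $x_4\le h<1/3$. This leads to the contradiction

$$x_4\ge-\mathcal V_4^0=6ah(1-x_4)\ge\tfrac43h>x_4 .$$

*Invariance.* Fix a measurable signal $p(\cdot)$ and $x(0)\in\mathcal C$. The solution of $\dot x=v(x,p(t))^2F(x)$ stays in $\mathcal C$, because of the two conserved quantities. On $\mathcal C$ this equation coincides with (EDM). By uniqueness, the solution of (EDM) stays in $\mathcal C$ as well. $\square$
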